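# The patchy method for the Hamilton–Jacobi–Bellman equation as the degree grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the patchy method of Navasca, Hunt and Krener converges when the patch points are kept and the polynomial degree is raised. We assume analytic data, exact arithmetic, and an optimal cost that is a smooth strict Lyapunov function on a compact sublevel set. If the Al'brekht patch is small and the later patch points follow the optimal trajectories closely enough, the method converges geometrically near the patch points. A bounded number of patches gives any prescribed geometric rate on any smaller sublevel set, whether or not Al'brekht's series converges there. Our bound on the rate contains a factor that is exponential in the spreading of the optimal trajectories. An example attains this factor and shows that it can cause divergence even with patch points exactly on an optimal trajectory. Discarding the inherited derivatives of highest order removes the factor.

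## 1. Introduction

This paper concerns the problem of minimizing

$$\int_0^\infty \Bigl(q(x)+\tfrac12 r(x)u^2\Bigr)dt\qquad\text{subject to}\qquad \dot x=f(x)+g(x)u \tag{1.1}$$

over the scalar controls $u$ that steer the state $x\in\mathbb R^n$ to the origin. We write $\pi$ for the optimal cost and $\kappa$ for the optimal feedback.

### 1.1. Series solutions of the Hamilton–Jacobi–Bellman PDE

Where $\pi$ is smooth, it satisfies the Hamilton–Jacobi–Bellman (HJB) equation

$$H(x,\nabla\pi)=0,\qquad H(x,p)=p\cdot f(x)+q(x)-\frac{(p\cdot g(x))^2}{2r(x)}, \tag{1.2}$$

and $\kappa=-g\cdot\nabla\pi/r$. Al'brekht [3] showed how to compute the Taylor series of $\pi$ at the origin, and Lukes [9] proved its local convergence for analytic data. Complex singularities can limit the region of convergence even when $\pi$ is analytic on all of $\mathbb R^n$. See [4, 11] for recent discussions of this region.

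The patchy method of Navasca and Krener [10] was designed to reach further. It passes a polynomial of degree $d+1$ outward along a sequence of patch points. At each point some derivatives are recomputed from (1.2), and the others are inherited from the previous polynomial. We study the version of Hunt and Krener [6]. They bound the error on the $i$th patch by $K\bigl(\frac{L^i-1}{L-1}+1\bigr)h^{d+2}$, where $h$ is the maximum distance between consecutive patch points and $i$ is not too large.

### 1.2. Raising the degree

The constants of [6], and the permitted values of $h$ and $i$, depend on $d$. That bound therefore leaves open whether the method continues Al'brekht's series: *on a fixed set of patches, does it converge as $d\to\infty$?* There is reason for doubt, because inheritance only re-expands a polynomial, and re-expansion cannot make a divergent sequence of polynomials converge.

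Under the assumptions of §2.1 we prove the following.

- Let $a$ be the distance of the first patch point from the origin. Let $\sigma$ measure the drift of the later points from the optimal trajectories, and let $S$ measure the spreading of these trajectories. Suppose that no step is longer than $a$, and that $a$, $\sigma/a$ and $\sigma e^S$ are small. Then within distance $\eta$ of the last patch point, the $d$th root of the error is asymptotically at most $K(a+e^S(\sigma+\eta))$. The constant $K$ does not depend on the number of patch points (Theorem 3.2).
- A bounded number of patches gives error at most $\theta^d$ for large $d$, with any prescribed $\theta>0$, on any sublevel set strictly inside the computational domain (Corollary 3.3).
- In an example the factor $e^S$ is attained. There the largest ball of convergence about the last patch point has radius of order $a^2$, however finely the patch points are spaced on an optimal trajectory (Theorem 7.1). Thus shrinking the Al'brekht patch can destroy convergence.
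- If only derivatives of order at most $\beta(d+1)$ are inherited, with $0<\beta<1$ fixed, then the condition on $\sigma e^S$ is unnecessary, and the rate within distance $a$ of the last patch point is at most $Ka^\beta$ (Theorem 6.1).

All these estimates are asymptotic in $d$ for a given sequence of patch points. We do not estimate how large $d$ must be, and we do not consider rounding errors.

### 1.3. Related work

Aguilar and Krener extended the patchy technique to discrete time [2], and gave a uniformly convergent patchy scheme for a Francis–Byrnes–Isidori equation [1]. Kalies, Kepley and Mireles James [8] continue stable manifolds by Taylor integration of parametrized charts, with a posteriori error bounds. We know of no earlier analysis of the method of [6, 10] as $d\to\infty$.

The idea of dropping high coefficients during analytic continuation is old. Henrici's algorithm [5] keeps fewer coefficients at each new center, and in Trefethen's analysis of such chains [12] the number of correct digits decays exponentially with distance. In Theorem 6.1 the degree is the same at every patch point, and the bound on the rate is uniform along the sequence. Our bookkeeping of $d$th roots by Cauchy estimates is in the tradition of Bernstein and Walsh [13].

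## 2. Description of the patchy method

### 2.1. Assumptions on the optimal control problem

The computational domain $X$ is the component of a sublevel set $\{\pi\le c\}$ that contains the origin. Let $F=f+g\kappa$ be the optimal closed loop field. We assume:

1. $f(0)=0$, $q(0)=0$, the pair $(Df(0),g(0))$ is stabilizable, and $D^2q(0)$ is positive definite.
2. $X$ is compact, and near $X$ the functions $f,g,q,r$ are real analytic with $q\ge0$ and $r>0$.
3. $\pi$ is a $C^2$ solution of (1.2) near $X$.
4. $\nabla\pi\cdot F<0$ on $X\setminus\{0\}$.

Then $X$ is forward invariant under $F$, and its trajectories tend to the origin. By linear-quadratic theory, $DF(0)$ is Hurwitz and $D^2\pi(0)$ is positive definite. Hence, on a real neighborhood of $X$,

$$\pi,\quad -\nabla\pi\cdot F,\quad |F|^2\quad\text{all lie between } |x|^2/C \text{ and } C|x|^2. \tag{2.1}$$

Throughout, $C$ and the constants in $O(\cdot)$ depend only on the problem and on $X$.

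The cost is analytic near the origin [9]. Near any other point of $X$, the graph of $\nabla\pi$ is the image of a piece of the graph near the origin under the analytic Hamiltonian flow. An analytic manifold that is the graph of a $C^1$ map is the graph of an analytic map. So $\pi$ is analytic near $X$.

Fix $R_0>0$ such that $f,g,q,1/r,\pi$ are holomorphic near the closed complex $R_0$-neighborhood of $X$. On $\mathbb C^n$ the dot product is bilinear and $|\cdot|$ is the Hermitian norm. We put $m=d+1\ge 2$, and $T^k_y$ denotes the Taylor polynomial of total degree $k$ at $y$.

### 2.2. The step to a new patch point

The method starts from Al'brekht's polynomials $\pi^0=T_0^m\pi$ and $\kappa^0=T^d_0\kappa$. Given a polynomial $P$ and a new patch point $y$, the step of [6, §2] produces the polynomial $Q$ of degree at most $m$ determined by these rules.

1. $Q(y)=P(y)$, and $\nabla Q(y)=z\nabla P(y)$, where $z$ is the positive root of $H(y,z\nabla P(y))=0$.
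2. The *computed optimal direction* $\hat\nu$ is the unit vector along $H_p(y,\nabla Q(y))$. For $2\le k\le m$, the tensors $D^kQ(y)$ and $D^kP(y)$ agree on $\hat\nu^\perp$.
3. The remaining derivatives are chosen so that $H(x,\nabla Q(x))$ vanishes to order $m$ at $y$.

The step is *defined* if the positive root exists and is unique, and $H_p(y,\nabla Q(y))\ne0$. The new control is $T^d_y(-g\cdot\nabla Q/r)$. Taking $P=\pi^{i-1}$ and $y=x^i$ gives $\pi^i$ and $\kappa^i$.

The next lemma restates the step in the form that we will use.

**Lemma 2.1.** *Suppose the step is defined, and put $\varphi(x)=P(x)+(z-1)\nabla P(y)\cdot(x-y)$. Let $U$ be the local analytic solution of*

$$H(x,\nabla U)=0,\qquad U=\varphi\ \text{ on } y+\hat\nu^\perp,\qquad \nabla U(y)=\nabla\varphi(y). \tag{2.2}$$

*Then $Q=T^m_yU$, and the new control is $T^d_y(-g\cdot\nabla U/r)$.*

*Proof.* The hyperplane is noncharacteristic, so $U$ exists and is unique [7]. Its derivatives at $y$ satisfy rules 1–3. These rules determine all derivatives through order $m$, because differentiating the equation $k-1$ times expresses $D^kU(y)[\hat\nu,\cdot,\dots,\cdot]$ through derivatives of lower order. ∎

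## 3. Error bound for large degree

### 3.1. Admissible sequences of patch points

For $y\in X\setminus\{0\}$, put

$$\nu(y)=\frac{F(y)}{|F(y)|},\qquad L(y)=\{w\in\mathbb C^n:\nu(y)\cdot w=0\},\qquad A(y)=D\nu(y)\big|_{L(y)}.$$

The operator $A(y)$ maps $L(y)$ to itself. It describes how fast neighboring optimal trajectories approach or leave one another per unit length. By (2.1),

$$\|A(y)\|\le C/|y|,\qquad |\nu(y)-\nu(y')|\le C|y-y'|/|y|. \tag{3.1}$$

**Definition 3.1.** Let $x^0=0$, and let $x^1,\dots,x^N$ be distinct points of $X\setminus\{0\}$. Put $a=|x^1|$. For $1\le i<N$, let $s_i=|x^{i+1}-x^i|$, and let $\delta_i$ be the distance from $x^{i+1}$ to the half-line $\{x^i-t\nu(x^i):t\ge0\}$, attained at $t=t_i$. The *drift* and the *spreading* of the sequence are

$$\sigma=\sum_{i=1}^{N-1}\sigma_i,\quad\text{where }\ \sigma_i=\delta_i+\frac{s_i^2}{|x^i|},\qquad\text{and}\qquad S=\sum_{i=1}^{N-1}s_i\|A(x^i)\|.$$

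The sequence is *$\epsilon$-admissible* if $a\le\epsilon$, $\sigma\le\epsilon a$, and $s_i\le a$ for all $i$.

Note that $t_i,\delta_i\le s_i$. In practice patch points are placed using computed quantities. We therefore allow the points used at degree $d$ to depend on $d$, provided that they converge to $x^1,\dots,x^N$.

### 3.2. The rate of convergence

We measure the error near the last patch point by

$$\Theta(\eta)=\limsup_{d\to\infty}\ \max_{x\in\mathbb R^n,\ |x-x^N|\le\eta}\Bigl(|\pi^N(x)-\pi(x)|+|\kappa^N(x)-\kappa(x)|\Bigr)^{1/d}.$$

**Theorem 3.2.** *Under the assumptions of §2.1 there are constants $\epsilon,K>0$ with the following property. Suppose a sequence of patch points is $\epsilon$-admissible and $\sigma e^S\le\epsilon$. Then all steps are defined for large $d$, the computed optimal directions converge to the $\nu(x^i)$, and*

$$\Theta(\eta)\le K\bigl(a+e^S(\sigma+\eta)\bigr)\qquad\text{for } 0<\eta\le\epsilon.$$

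To cover a sublevel set, fix $0<c_0<c_1<c$ and put $X_0=\{x\in X:\pi(x)\le c_0\}$. Take a step length $h$ and a finite subset $\Sigma$ of the sphere $|x|=a$. From each $x^1\in\Sigma$, generate

$$x^{i+1}=x^i-h\hat\nu^i, \tag{3.2}$$

where $\hat\nu^i$ is the computed optimal direction at $x^i$. Stop when $\pi^i(x^i)>c_1$. Define $\pi_d$ and $\kappa_d$ by Al'brekht's polynomials for $|x|\le a$, and elsewhere by the polynomials of a nearest nonzero patch point.

**Corollary 3.3.** *Under the assumptions of §2.1, for every $\theta\in(0,1)$ there are $a,h,\Sigma$, independent of $d$, such that the following hold for all large $d$. The construction is defined, the number of patches is bounded independently of $d$, and*

$$|\pi_d(x)-\pi(x)|\le\theta^d,\qquad|\kappa_d(x)-\kappa(x)|\le\theta^d|x|\qquad\text{on } X_0.$$

*Every Filippov solution under the feedback $\kappa_d$ that starts in the interior of $X_0$ tends to the origin, at a cost of at most $(1+C\theta^{2d})\pi(x(0))$.*

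In particular, $O(d^n)$ coefficients, with a constant depending on $\theta$ and $X_0$, give accuracy $\theta^d$. We prove the theorem and the corollary in §5, after studying a single step.

## 4. Exponential rate of the error in one step

Let $W=(W_m)$ be a sequence of functions that, for large $m$, are holomorphic on a fixed neighborhood of $x\in\mathbb C^n$. Its *rate* at $x$ is

$$[W](x)=\lim_{\varepsilon\downarrow0}\ \limsup_{m\to\infty}\ \sup_{|x'-x|<\varepsilon}|W_m(x')|^{1/m}.$$

The rate is upper semicontinuous in $x$. The rate of a sum is at most the larger of the two rates. Differentiation and multiplication by a fixed holomorphic function do not increase it. If $[W]<\theta'$ on a compact set, then $|W_m|\le\theta'^m$ on a neighborhood of that set for all large $m$.

By Lemma 2.1, a step consists of a Cauchy problem and a truncation. We begin with the truncation.

**Lemma 4.1.** *Let $y_m\to y$ and $k_m/m\to\beta\in(0,1]$, and write $T=T^{k_m}_{y_m}$. Suppose $[W]\le\theta$ on the disc $\{y+\zeta(x-y):\zeta\in\mathbb C,\ |\zeta|\le\mu\}$.*

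*(a) If $0<\mu\le1$, then $[TW](x)\le\theta\mu^{-\beta}$.*

*(b) If $\mu>1$, then $[W-TW](x)\le\theta\mu^{-\beta}$.*

*In particular, if $y\in X$ and $|x-y|<R_0$, then*

$$[\pi-T\pi](x)\le(|x-y|/R_0)^\beta. \tag{4.1}$$

*Proof.* Let $\theta'>\theta$. For $x'$ near $x$ and $m$ large, $W_m(y_m+\zeta(x'-y_m))=\sum c_k\zeta^k$ is bounded by $\theta'^m$ on $|\zeta|\le\mu$. Hence $|c_k|\le\theta'^m\mu^{-k}$. Summing over $k\le k_m$ gives (a), and summing over $k>k_m$ gives (b). For (4.1), take $W_m=\pi$ and $\theta=1$, and let $\mu\uparrow R_0/|x-y|$. ∎

Errors in the Cauchy problem travel along complexified optimal trajectories, which we now describe. Fix $y\in X\setminus\{0\}$, and omit the argument $y$ from $\nu,L,A$. Write $x=y+t\nu+w$ with $t\in\mathbb C$ and $w\in L$. The trajectories satisfy

$$\frac{dw}{dt}=G(t,w),\qquad G=\frac{F(x)}{\nu\cdot F(x)}-\nu.$$

By (2.1) there is $\alpha>0$, independent of $y$, such that $|x-y|<R_0$ and $|F(x)-F(y)|\le|F(y)|/2$ whenever $|t|,|w|\le8\alpha|y|$. On this set $\nu\cdot F\ne0$ and $|G|\le1$.

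For $|t|,|w|<2\alpha|y|$, let $\Psi(t,w)$ be the point at time $t$ on the trajectory that starts at $y+w$. The map $\Psi$ is biholomorphic onto its image. For $|x-y|\le\alpha|y|$, follow the trajectory through $x$ to $t=0$, and call the endpoint $y+\Pi(x)$. Since $|G|\le1$, we have $|\Pi(x)|\le|w|+|t|\le\sqrt2\,|x-y|$, and $x=\Psi(t,\Pi(x))$.

**Lemma 4.2.** *For $x=y+t\nu+w$ with $|x-y|\le\alpha|y|$,*

$$\Pi(x)=w-tAw+O\Bigl(\frac{|t|^2}{|y|}+\frac{|t||w|^2}{|y|^2}\Bigr).$$

*Proof.* We have $G(0,0)=0$ and $D_wG(0,0)=A$. Cauchy's estimates give

$$G(t,w)=Aw+O\bigl(|t|/|y|+|w|^2/|y|^2\bigr)\qquad\text{for } |t|,|w|\le4\alpha|y|.$$

Along the segment from $t$ to $0$, the solution stays within $|t|$ of $w$. Integrating along this segment gives the formula. ∎

The next lemma shows that the rate does not increase along these trajectories, provided that it starts below one. This is where the nonlinearity of (1.2), the factor $z$ and the error in $\hat\nu$ are dealt with.

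**Lemma 4.3.** *Let $D\subset\{w\in L:|w|\le\alpha|y|\}$ be compact and convex with $0\in D$. Let $y_m\to y$ be real points, and let $P=(P_m)$ be real polynomials with $[P-\pi]<1$ on $y+D$. Then the step from $P_m$ at $y_m$ is defined for large $m$, and $\hat\nu_m\to\nu$. The solutions $U=(U_m)$ of (2.2) continue holomorphically to a fixed neighborhood of*

$$\Omega=\{x\in\mathbb C^n:|x-y|\le\alpha|y|,\ \Pi(x)\in D\},$$

*and for $x\in\Omega$,*

$$[U-\pi](x)\le\max\bigl\{[P-\pi](y+\Pi(x)),\ [P-\pi](y)\bigr\}.$$

*Proof.* Below, $C'$ is independent of $m$. Choose a convex open neighborhood $D'$ of $D$ in $L$, with closure in $\{|w|<2\alpha|y|\}$, such that $P_m\to\pi$ uniformly near $y+\overline{D'}$.

The function $z\mapsto H(y_m,z\nabla\pi(y_m))$ vanishes at $z=1$, and its derivative there tends to $\nabla\pi(y)\cdot F(y)<0$. So for large $m$ the function $z\mapsto H(y_m,z\nabla P_m(y_m))$ has a root $z_m$ with negative derivative, and

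$$|z_m-1|\le C'|\nabla(P_m-\pi)(y_m)|. \tag{4.2}$$

This function is concave and is nonnegative at $z=0$, so it has no other positive root. Hence the step is defined, $\hat\nu_m\to\nu$, and $\varphi_m\to\pi$ near $y+\overline{D'}$.

Choose rotations $O_m\to I$ with $O_m\nu=\hat\nu_m$. For $w\in D'$, put $\xi=y_m+O_mw$. Since $\nu\cdot F\neq0$ on $y+\overline{D'}$, the implicit function theorem gives $p_0\in\nabla\varphi_m(\xi)+\mathbb C\hat\nu_m$, holomorphic in $w$, with

$$H(\xi,p_0)=0,\qquad|p_0-\nabla\pi(\xi)|\le C'|\nabla(\varphi_m-\pi)(\xi)|.$$

At $w=0$ it equals $\nabla\varphi_m(y_m)$. Starting from $(\xi,p_0,\varphi_m(\xi))$, solve the characteristic equations in complex time:

$$\frac{dx}{dt}=\frac{H_p}{\nu\cdot H_p},\qquad\frac{dp}{dt}=-\frac{H_x}{\nu\cdot H_p},\qquad\frac{dU}{dt}=p\cdot\frac{dx}{dt}.$$

For the limiting initial data, the solution is $x=\Psi(t,w)$, $p=\nabla\pi(x)$, $U=\pi(x)$. By continuous dependence, for large $m$ the solutions exist on $\{|t|<\frac32\alpha|y|\}\times D'$, and their $x$-components $\Psi_m$ converge uniformly to $\Psi$.

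After this domain is shrunk slightly, $\Psi_m$ is biholomorphic onto a set containing a fixed neighborhood of $\Omega$, and $\Psi_m^{-1}\to\Psi^{-1}$ there. The method of characteristics thus continues $U_m$ to that neighborhood.

The graph of $\nabla\pi$ is invariant under the characteristic equations. Gronwall's inequality therefore gives $|p-\nabla\pi(x)|\le C'|p_0-\nabla\pi(\xi)|$ along each solution. Since $\frac d{dt}(U-\pi(x))=(p-\nabla\pi(x))\cdot\frac{dx}{dt}$, we obtain

$$|(U_m-\pi)(\Psi_m(t,w))|\le|(\varphi_m-\pi)(\xi)|+C'|\nabla(\varphi_m-\pi)(\xi)|.$$

If $\Psi_m(t,w)$ is near $x$ and $m$ is large, then $\xi$ is near $y+\Pi(x)$. The bound on the rate now follows from the definition of $\varphi_m$ and (4.2). ∎

## 5. Growth of the error along a sequence of patch points

Two geometric lemmas precede the proof of Theorem 3.2. The first says that an admissible sequence moves steadily away from the origin.

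**Lemma 5.1.** *If $\epsilon$ is small enough, every $\epsilon$-admissible sequence satisfies*

$$|x^i|\ge \frac aC,\qquad s_i\le C\sqrt\epsilon\,|x^i|,\qquad\sum_i\frac{s_i}{|x^i|^2}\le\frac Ca,\qquad S\le C\log\frac1a\qquad(i\ge1).$$

*Proof.* Put $\psi=\sqrt\pi$. By (2.1), $\psi$ is comparable to $|x|$, and

$$|\nabla\psi|\le C,\qquad |D^2\psi|\le C/|x|,\qquad -\nu\cdot\nabla\psi\ge1/C.$$

Hence, if $s_i/|x^i|$ is small, Taylor's theorem gives

$$\psi(x^{i+1})-\psi(x^i)\ge s_i/C-C\sigma_i. \tag{5.1}$$

Let $\ell_i=a+s_1+\dots+s_{i-1}$. We claim that $|x^i|\ge\ell_i/C_1$ for a suitable constant $C_1\ge1$. This is true for $i=1$. If it holds for all $j\le i$, then $s_j^2\le\sigma|x^j|\le C_1\epsilon|x^j|^2$, so (5.1) applies to these steps. For small $\epsilon$, summing gives

$$\psi(x^{i+1})\ge\ell_{i+1}/C-C\epsilon a\ge\ell_{i+1}/(2C).$$

Here $C$ does not depend on $C_1$, so the induction closes when $C_1$ is chosen large and then $\epsilon$ small. This proves the first two bounds.

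Since $\ell_{i+1}\le2\ell_i$, we have $\sum s_i/\ell_i^2\le2/a$ and $\sum s_i/\ell_i\le2\log(\ell_N/a)$. The last two bounds follow from these, $\ell_N\le C$, and (3.1). ∎

From now on a subscript $i$ on $L,A,\Pi$ refers to $y=x^i$. By Lemma 5.1 we can fix a constant $b\in(0,1]$, and then take $\epsilon\le b$ small, so that

$$4ba\le\alpha|x^i|,\qquad4s_i\le\alpha|x^i|,\qquad3\epsilon<R_0.$$

The second lemma computes the projection of the discs to which we will apply Lemma 4.1.

**Lemma 5.2.** *Let $w\in L_{i+1}$ with $|w|\le\rho\le ba$, and let $w'$ be its orthogonal projection on $L_i$. Put*

$$x(\zeta)=x^i+\zeta(x^{i+1}+w-x^i),\qquad\omega_i(\rho)=\sigma_i+\frac{s_i\rho^2}{|x^i|^2}.$$

*For complex $|\zeta|\le2$ we have $|x(\zeta)-x^i|\le\alpha|x^i|$ and*

$$\Pi_i(x(\zeta))=\zeta\,(I+\zeta t_iA_i)\,w'+O\bigl(|\zeta|\,\omega_i(\rho)\bigr). \tag{5.2}$$

*Proof.* The first claim follows from the choice of $b$ and $\epsilon$. By (3.1),

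$$|\nu(x^i)\cdot w|=|(\nu(x^i)-\nu(x^{i+1}))\cdot w|\le Cs_i\rho/|x^i|. \tag{5.3}$$

Hence $x^{i+1}+w-x^i=t\nu(x^i)+v$, where $v\in L_i$ and

$$t=-t_i+O(\delta_i+s_i\rho/|x^i|),\qquad v=w'+O(\delta_i),\qquad|t|\le Cs_i,\qquad|v|\le\rho+s_i.$$

Apply Lemma 4.2 to $(\zeta t,\zeta v)$. Its remainder is $O(|\zeta|\omega_i(\rho))$. Since $\|A_i\|\le C/|x^i|$, replacing $t$ by $-t_i$ and $v$ by $w'$ makes an error of the same size. ∎

Formula (5.2) explains the factor $e^S$. Exact transport of the error corresponds to $\zeta=1$ and to the operator $I+t_iA_i$. Taylor truncation involves the whole circle $|\zeta|=1$, which includes the reversed step $I-t_iA_i$. The method can therefore amplify an error that exact transport would damp.

**Proof of Theorem 3.2.** For $\sigma\le\rho\le ba$ and $|\zeta|\le1$, Lemma 5.2 gives

$$|\Pi_i(x(\zeta))|\le|\zeta|\lambda_i\rho,\qquad\lambda_i=1+s_i\|A_i\|+C\Bigl(\frac{\sigma_i}\sigma+\frac{as_i}{|x^i|^2}\Bigr). \tag{5.4}$$

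Put $\Lambda_i=\lambda_1\cdots\lambda_{i-1}$, with $\Lambda_1=1$. By Lemma 5.1, $\Lambda_i\le Ce^S$. Define

$$\rho_i=\max\{\sigma,\ ba/\Lambda_i\},\qquad\theta_i=\frac{2\Lambda_i\rho_i}{bR_0}.$$

The $\theta_i$ are nondecreasing, $\theta_1=2a/R_0$, and $\theta_N\le C(a+\sigma e^S)<1$ for small $\epsilon$. We prove by induction that

$$[\pi^{i-1}-\pi]\le\theta_i\quad\text{on } x^i+D_i,\qquad D_i=\{w\in L_i:|w|\le\rho_i\}. \tag{5.5}$$

For $i=1$ this follows from (4.1) at $y=0$.

Assume (5.5). By Lemma 4.3, the step at $x^i$ is defined for large $m$, its computed direction converges to $\nu(x^i)$, and $[U-\pi]\le\theta_i$ on the set $\Omega$ belonging to $D_i$. With $T$ denoting truncation to degree $m$ at the $i$th patch point,

$$\pi^i-\pi=T(U-\pi)-(\pi-T\pi). \tag{5.6}$$

Suppose $i<N$, and let $w\in D_{i+1}$. Put

$$\mu=\frac{\rho_i}{\lambda_i\rho_{i+1}}=\frac{\theta_i}{\theta_{i+1}}\le1.$$

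By (5.4), the disc $\{x(\zeta):|\zeta|\le\mu\}$ lies in $\Omega$. By Lemma 4.1(a), the first term in (5.6) has rate at most $\theta_i/\mu=\theta_{i+1}$ at $x^{i+1}+w$. By (4.1), the second has rate at most $(s_i+ba)/R_0\le\theta_1$. This completes the induction.

Finally, let $i=N$ and $|x-x^N|\le\eta$, and put $\mu=\min\{1,\rho_N/(2\eta)\}$. The disc $\{x^N+\zeta(x-x^N):|\zeta|\le\mu\}$ lies within $\rho_N/2$ of $x^N$, and therefore in $\Omega$. The same two estimates give

$$[\pi^N-\pi](x)\le\max\Bigl\{\theta_N,\ \frac{4\Lambda_N\eta}{bR_0},\ \frac\eta{R_0}\Bigr\}\le K\bigl(a+e^S(\sigma+\eta)\bigr).$$

For the control, use truncation to degree $d$, and replace $U-\pi$ by $-g\cdot\nabla(U-\pi)/r$ and $\pi$ by $\kappa$. Compactness of the ball gives the bound on $\Theta(\eta)$. ∎

**Proof of Corollary 3.3.** Fix $a\le\epsilon$ so small that $Ka$ and $a/R_0$ are less than $\theta/4$, and the ball $|x|\le a$ lies in $X_0$. Consider the exact Euler polygons $x^{i+1}=x^i-h\nu(x^i)$ that start on the sphere and stop at the first vertex with $\pi>c_1$.

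For small $h$ these polygons lie in $X$, and (5.1) shows that $\sqrt\pi$ increases by at least $h/C$ at each step. So each has $O(1/h)$ vertices, and $|x^i|\ge(a+(i-1)h)/C$. Consequently

$$\sigma\le Ch\log(1/a),\qquad e^S\le a^{-C}.$$

Choose $\eta$, and then $h$, so small that Theorem 3.2 applies to every initial segment of every such polygon and gives $\Theta(\eta)<\theta/2$. Let $\Sigma$ be a finite set that is $h$-dense in the sphere.

By induction on $i$, using the convergence of the computed directions, the points (3.2) converge to the vertices of the exact polygons. The computed costs at these points converge too. So for large $d$, each computed sequence stops at the last or the next to last index of its polygon.

Each $x\in X_0$ with $|x|>a$ is joined to the sphere by an arc of an optimal trajectory. This arc lies in $X_0\cap\{|x|\ge a\}$ and has length at most $C$. The standard error bound for Euler's method gives a vertex within $C(a)h$ of $x$. If $h$ is small enough, this vertex is within $\eta/4$ of $x$ and has $\pi<c_1$. For large $d$, the limit of the nonzero patch point nearest to $x$ is then within $\eta$ of $x$. This proves both error bounds for $|x|>a$. For $|x|\le a$ they follow from (4.1), its analogue for $\kappa$, and $\kappa^0(0)=\kappa(0)=0$.

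Along a Filippov solution the control also satisfies $|u-\kappa(x)|\le\theta^d|x|$. By (2.1), $\dot\pi\le-|x|^2/C$ for large $d$, so the solution stays in $X_0$ and tends to the origin. By (1.2),

$$q+\tfrac12ru^2=-\dot\pi+\tfrac12r(u-\kappa)^2\le-(1+C\theta^{2d})\dot\pi.$$

Integration gives the bound on the cost. ∎

## 6. Error bound for a filtered patchy method

Fix $\beta\in(0,1)$. The *filtered method* replaces $P$ by $T_y^{\lfloor\beta m\rfloor}P$ before each step. Thus the inherited derivatives of order above $\beta m$ are set to zero, while the HJB equation is still used through degree $m$.

**Theorem 6.1.** *Under the assumptions of §2.1, for each $\beta\in(0,1)$ there are $\epsilon,K>0$ with the following property. Along every $\epsilon$-admissible sequence the filtered method is defined for large $d$, and $\Theta(a)\le Ka^\beta$.*

Before the proof we introduce norms in which exact transport does not expand. Let $\Phi_\tau$ be the flow of $F$. For $y\in X\setminus\{0\}$ and $v\in\mathbb C^n$, define the seminorm

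$$\|v\|_y=\min_{\zeta\in\mathbb C}\ \sup_{\tau\ge0}\bigl|D\Phi_\tau(y)(v+\zeta\nu(y))\bigr|,$$

and write $\|\cdot\|_i$ for $\|\cdot\|_{x^i}$.

**Lemma 6.2.** *The seminorm $\|\cdot\|_y$ vanishes on $\nu(y)$, and $|w|\le\|w\|_y\le C|w|$ for $w\in L(y)$. Moreover,*

$$\bigl|\|v\|_y-\|v\|_{y'}\bigr|\le C|v||y-y'|/|y|. \tag{6.1}$$

*In the setting of Lemma 5.2,*

$$\|\Pi_i(x(1))\|_i\le\|w\|_{i+1}+C\omega_i(\rho). \tag{6.2}$$

*Proof.* Since $DF(0)$ is Hurwitz, a small complex ellipsoid about the origin is forward invariant in real time. The flow carries $X$ into its interior in finite time. So the maps $\Phi_\tau$, $\tau\ge0$, are holomorphic and uniformly bounded on one complex neighborhood of $X$. By Cauchy's estimates, $D\Phi_\tau$ is bounded and Lipschitz on $X$, uniformly in $\tau$.

The first assertions follow, with $\tau=0$ giving the lower bound. The value $\tau=0$ also shows that the minimizing $\zeta$ is $O(|v|)$. Together with (3.1), this gives (6.1).

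Since $D\Phi_\tau(y)F(y)=F(\Phi_\tau(y))$, the definition implies

$$\|D\Phi_\tau(y)v\|_{\Phi_\tau(y)}\le\|v\|_y\qquad(\tau\ge0). \tag{6.3}$$

Take $\tau=t_i/|F(x^i)|=O(s_i/|x^i|)$. During this time the trajectory from $x^{i+1}$ stays within $Cs_i$ of $x^i$. Hence

$$\Phi_\tau(x^{i+1})=x^i+O(\sigma_i),\qquad D\Phi_\tau(x^{i+1})=I+\tau DF(x^i)+O(s_i^2/|x^i|^2).$$

The projection of $DF(x^i)w'$ on $L_i$ is $|F(x^i)|A_iw'$. By (5.3), the projection of $D\Phi_\tau(x^{i+1})w$ on $L_i$ is therefore $(I+t_iA_i)w'+O(\sigma_i)$. Now (6.1) and (6.3) give

$$\|(I+t_iA_i)w'\|_i\le\|w\|_{i+1}+C\sigma_i,$$

and (6.2) follows from (5.2). ∎

**Proof of Theorem 6.1.** Put $\rho=ba$ and $D_i=\{w\in L_i:\|w\|_i\le\rho\}$. With the constant $C$ of (6.2), define

$$\theta_1=(2a/R_0)^\beta,\qquad\theta_{i+1}=\theta_i\bigl(1+C\omega_i(\rho)/\rho\bigr).$$

Admissibility and Lemma 5.1 give $\sum\omega_i(\rho)/\rho\le C$. Hence $\theta_N\le C\theta_1<1/3$ for small $\epsilon$. We prove by induction that $[\pi^{i-1}-\pi]\le\theta_i$ on $x^i+D_i$. For $i=1$ this follows from (4.1).

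Assume the claim for $i$, and let $P$ be the filtered polynomial obtained from $\pi^{i-1}$. By Lemma 4.1(a) and (4.1),

$$[P-\pi]\le\mu^\beta\theta_i\quad\text{on } x^i+\mu D_i\qquad(1\le\mu\le3).$$

Lemma 4.3 with $D=3D_i$ shows that the step is defined for large $m$, and that on the corresponding set $\Omega$,

$$[U-\pi](x)\le\theta_i\max\{1,\ \|\Pi_i(x)\|_i/\rho\}^\beta. \tag{6.4}$$

Suppose $i<N$, and let $w\in D_{i+1}$. With $T$ as in (5.6), write

$$\pi^i-\pi=(U-\pi)-(I-T)(U-\pi)-(I-T)\pi.$$

At $x(1)=x^{i+1}+w$, the first term has rate at most $\theta_{i+1}$, by (6.2) and (6.4). The third has rate at most $2a/R_0\le\theta_1$.

For the second term, put $\gamma=\min\{3,2^{1/\beta}\}>2$. By (5.2), (6.1) and Lemma 5.1,

$$\|\Pi_i(x(\zeta))\|_i\le(2+C\sqrt\epsilon)\rho\le\gamma\rho\qquad\text{for }|\zeta|\le2,$$

if $\epsilon$ is small in terms of $\beta$. So this disc, and in particular $x(1)$, lies in $\Omega$. By (6.4) and Lemma 4.1(b) with $\mu=2$, the second term has rate at most $\gamma^\beta\theta_i/2\le\theta_i$. This completes the induction.

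Finally, let $|x-x^N|\le a$. For a small constant $\mu>0$, the map $\Pi_N$ sends the disc $\{x^N+\zeta(x-x^N):|\zeta|\le\mu\}$ into $D_N$. As in the proof of Theorem 3.2, the errors in the cost and the control have rate at most $\max\{\theta_N/\mu,\ a/R_0\}\le Ka^\beta$ at $x$. ∎

## 7. Test problems

We give two planar problems on which the unfiltered method can be followed exactly. In both, $r=1$ and $g=(1,0)^T$. The stated cost is a proper nonnegative solution of (1.2) with a globally stable closed loop, so it is the optimal cost. The assumptions of §2.1 hold on every sublevel set.

### 7.1. Patch points on an optimal trajectory

Put $v=x_2^2(1+x_1^2)$ and $\chi=x_2^2/(1+v)$, so that $0\le\chi<1$. Consider

$$\dot x_1=\chi x_1+u,\qquad\dot x_2=-2x_2,\qquad q=\tfrac12(1-\chi^2)x_1^2+\frac{2v}{1+v}.$$

Substitution in (1.2) shows that

$$\pi=\tfrac12x_1^2+\tfrac12\log(1+v),\qquad F=(-x_1,-2x_2).$$

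Use the patch points $x^i=(a_i,0)$, where $a_i=a(1+\tau)^{i-1}$, $a_N=1$ and $0<\tau\le a$. They lie on an optimal trajectory, at equal time intervals. Here $s_i=\tau a_i$, $\delta_i=0$ and $\|A_i\|=2/a_i$. Therefore

$$\sigma=\tau(1-a),\qquad S=2\tau(N-1),\qquad a^{-2}\le e^S\le a^{-2(1+\tau)}\le3a^{-2}.$$

**Theorem 7.1.** *There is $a_0>0$ such that, for this problem and any such sequence with $a\le a_0$, all steps are defined and*

$$\Theta(\eta)\ge\tfrac13\eta e^S\qquad\text{for }0<\eta\le\tfrac12.$$

*The bound holds for the error in the cost alone.*

*Proof.* Write $\pi=\sum_kp_k(x_1)x_2^k$. Then $p_0=x_1^2/2$, $p_k=0$ for odd $k$, and $p_k=\pm(1+x_1^2)^{k/2}/k$ for even $k\ge2$. Write $\pi^i=\sum_{k\le m}p_k^i(x_1)x_2^k$, and put $e^i_k=(p_k^{i-1}-p_k)(a_i)$.

We first derive a recursion for $e_k^i$. We have $p_k^0=T_0^{m-k}p_k$, which equals $p_k$ for $k\le m/2$. Suppose that $p_k^{i-1}=p_k$ for $k\le m/2$. Then the step at $x^i$ has $z=1$ and $\hat\nu=(-1,0)$. Put

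$$E=\sum_{m/2<k\le m}e_k^i\,(a_i/x_1)^{2k}x_2^k.$$

Since $F\cdot\nabla E=0$, the residual $H(x,\nabla\pi+\nabla E)=-\frac12(\partial_1E)^2$ is divisible by $x_2^{m+1}$. On the line $x_1=a_i$, the functions $\pi+E$ and $\pi^{i-1}$ agree through degree $m$. The rules of §2.2 therefore give $\pi^i=T^m_{x^i}(\pi+E)$.

In particular $p_k^i=p_k$ for $k\le m/2$, so the argument applies at every step. For $m/2<k\le m$ and $j=m-k$, evaluation at $a_{i+1}=(1+\tau)a_i$ yields

$$e_k^1=-(p_k-T_0^jp_k)(a),\qquad e_k^{i+1}=\Gamma e_k^i-(p_k-T^j_{a_i}p_k)(a_{i+1}), \tag{7.1}$$

where

$$\Gamma=\sum_{\ell=0}^j(-1)^\ell B_\ell,\qquad B_\ell=\binom{2k+\ell-1}{\ell}\tau^\ell.$$

Thus $\Gamma$ is a partial sum of the series for $(1+\tau)^{-2k}$.

We now choose the degree so that this sum stops near its largest term. Let $k$ be large and even, and put $\ell^*=\tau(2k-1)/(1-\tau)$. Let $j$ be the largest even integer not exceeding $\ell^*-1$, and take $m=k+j$. Then $j/k\to\gamma=2\tau/(1-\tau)$ as $k\to\infty$. For small $a_0$ we have $\gamma\le4a<1$, so $2\le j\le k-2$ for large $k$. Since

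$$1-\frac{B_{\ell-1}}{B_\ell}=\frac{(1-\tau)(\ell^*-\ell)}{\tau(2k+\ell-1)},$$

the terms $B_0,\dots,B_j$ increase, and $\Gamma\ge B_j-B_{j-1}\ge B_j/(3k)$. Stirling's formula gives $B_j^{1/k}\to(1-\tau)^{-2}\ge e^{2\tau}$.

All nonzero coefficients of $p_k$ have the same sign, so all Taylor remainders in (7.1) have that sign. Since $\Gamma>0$, nothing cancels, and

$$|e_k^N|\ge\Gamma^{N-1}|e_k^1|\ge\Gamma^{N-1}a^{j+2}/k.$$

Hence $\liminf|e_k^N|^{1/k}\ge a^\gamma e^S$ along the chosen degrees.

On the line $x_1=1$, the difference $\pi^N-T^m_{x^N}\pi$ is a polynomial $\Delta(x_2)$ of degree at most $m$, and its $k$th coefficient is $e_k^N$. Bernstein's inequality [13] states that

$$|\Delta(\zeta)|\le(1+\sqrt2)^m\max_{[-\eta,\eta]}|\Delta|\qquad\text{for complex }|\zeta|\le\eta.$$

Combining it with Cauchy's estimate and $\eta^{k/m}\ge\eta$, we get

$$\limsup_{m\to\infty}\max_{[-\eta,\eta]}|\Delta|^{1/m}\ge\frac{\eta\,(a^\gamma e^S)^{1/(1+\gamma)}}{1+\sqrt2}\ge\frac{(a^3/3)^{4a}}{1+\sqrt2}\,\eta e^S\ge\tfrac13\eta e^S$$

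for small $a_0$. Since $|p_k(1)|\le2^{k/2}$, the remainder $\pi-T^m_{x^N}\pi$ has rate at most $\sqrt2\,\eta$ on this segment. This is less than $\eta e^S/3$, so the theorem follows. ∎

Suppose in addition that $a$ is small and $\tau\le a^3$. Then $\sigma e^S\le3a$, so Theorem 3.2 applies too, and

$$\tfrac13\eta e^S\le\Theta(\eta)\le5K\eta e^S\qquad\text{for } a^3\le\eta\le\epsilon.$$

So the factor $e^S$ in Theorem 3.2 cannot be improved in general, apart from a constant. The largest ball about $x^N$ on which the method converges has radius of order $a^2$, however small $\tau$ is. By contrast, the Taylor series of $\pi$ at $x^N$ converges on a ball independent of $a$.

The maximum distance between consecutive patch points here is $a$, and the patches in [6] have diameter proportional to that distance. On the ball of radius $a$ the unfiltered method diverges, with $\Theta(a)\ge1/(3a)$. On the same patch points the filtered method has $\Theta(a)\le Ka^\beta$.

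### 7.2. Patch points that cross the optimal trajectories

The restriction on the drift cannot be replaced by a restriction on the step lengths. Consider

$$\dot x_1=u,\qquad\dot x_2=-(1-x_1)^2x_2,\qquad q=\tfrac12x_1^2+\frac{(1-x_1)^2x_2^2}{1+x_2^2}.$$

Here $\pi=\frac12x_1^2+\phi(x_2)$ with $\phi(x_2)=\frac12\log(1+x_2^2)$. Let the patch points run along the $x_1$-axis to $(1,0)$, and then along the line $x_1=1$ to $(1,2)$, with steps as small as we please. The optimal cost increases along this sequence.

The residual of $\pi^0=\frac12x_1^2+T_0^m\phi$ in (1.2) is divisible by $x_2^{m+1}$, so the steps on the axis leave $\pi^0$ unchanged.

On the line $x_1=1$ we have $H=\frac12(1-p_1^2)$ and $H_p=(-p_1,0)$. If $\partial_1P=1$ on this line, then a step at a point of the line has $z=1$ and $\hat\nu=(-1,0)$. By Lemma 2.1, it produces $Q$ with $Q=P$ and $\partial_1Q=1$ on the line. By induction,

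$$\pi^N(1,2)=\tfrac12+(T_0^m\phi)(2).$$

This is the value of Al'brekht's polynomial, and it diverges as $m\to\infty$. Along this sequence the patchy method has done nothing except re-expand. With the placement (3.2), Corollary 3.3 shows that the same method converges at $(1,2)$ at any prescribed geometric rate.

## References

[1] C. O. Aguilar and A. J. Krener, *Patchy solution of a Francis–Byrnes–Isidori partial differential equation*, arXiv:1106.5815, 2011.

[2] C. O. Aguilar and A. J. Krener, *Numerical solutions to the Bellman equation of optimal control*, J. Optim. Theory Appl., 160 (2014), pp. 527–552.

[3] E. G. Al'brekht, *On the optimal stabilization of nonlinear systems*, J. Appl. Math. Mech., 25 (1961).

[4] P. J. Elias, Q. Sun and N. Motee, *From Hamilton–Jacobi–Bellman to Riccati via Carleman: the scalar case*, arXiv:2610.04873, 2026.

[5] P. Henrici, *An algorithm for analytic continuation*, SIAM J. Numer. Anal., 3 (1966), pp. 67–78.

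[6] T. Hunt and A. J. Krener, *The patchy method for the infinite horizon Hamilton–Jacobi–Bellman equation and its accuracy*, arXiv:1207.4232, 2012.

[7] F. John, *Partial Differential Equations*, 4th ed., Springer-Verlag, 1982.

[8] W. D. Kalies, S. Kepley and J. D. Mireles James, *Analytic continuation of local (un)stable manifolds with rigorous computer assisted error bounds*, arXiv:1706.10107, 2017.

[9] D. L. Lukes, *Optimal regulation of nonlinear dynamical systems*, SIAM J. Control, 7 (1969), pp. 75–100.

[10] C. Navasca and A. J. Krener, *Patchy solutions of Hamilton Jacobi Bellman partial differential equations*, in Modeling, Estimation and Control, Springer-Verlag, 2007.

[11] N. Sadegh and H. Almubarak, *Recursive analytic solution of nonlinear optimal regulators*, arXiv:2006.15685, 2020.

[12] L. N. Trefethen, *Quantifying the ill-conditioning of analytic continuation*, arXiv:1908.11097, 2019.

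[13] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, 5th ed., American Mathematical Society, 1969.
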